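# Optimality conditions for Plastria functions without upper semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that if a quasiconvex function on a Banach space is a Plastria function at every point, then its sublevel set at any non-minimizing point has nonempty interior. Consequently, upper semicontinuity of the objective and finite dimensionality can be removed from the optimality conditions of Linh and Penot when their Plastria or Gutiérrez hypothesis holds near the solution. We also determine how far the linear estimate defining Plastria functions can be weakened. In an infinite dimensional separable Banach space, it can be replaced by a concave modulus $\omega$ if and only if $\liminf_{t\to0_+}\omega(t)/\sqrt t=0$.

**Key words:** Gutiérrez function, lower subdifferential, optimality conditions, Plastria function, quasiconvex programming, support point.

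**Mathematics Subject Classification:** 90C26, 26B25, 46B20, 52A07

## 1 Introduction

Linh and Penot [6] call $f$ a Plastria function at $x$ when the lower subdifferential of [11] generates the normal cone to the strict sublevel set of $f$ at $x$. They define Gutiérrez functions in the same way from the infradifferential of [4]. Their necessary conditions for minimizing such functions on a convex set rest on a separation argument. For this reason they assume that $f$ is upper semicontinuous (u.s.c.) [6, Prop. 4] or that the space is finite dimensional [6, Prop. 6]. Conditions using other subdifferentials of quasiconvex analysis can be found in [9], [13] and [5].

We prove that, in a Banach space, the Plastria property supplies the interior points needed for separation, provided it holds on a neighborhood of the solution. For a finite lower semicontinuous (l.s.c.) convex function, interior points come from Baire's theorem, and convexity carries them down to every level above the infimum. For a quasiconvex function, Baire's theorem only reaches sufficiently high levels (see [12] for category methods in this setting). The lower levels can be compact even when the lower subdifferential is nonempty everywhere.

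The result depends on the rate in the inequality defining lower subgradients. Hölder versions of that inequality were introduced by Martínez-Legaz and Romano-Rodríguez [7]. Our conclusions hold for every exponent $\alpha>1/2$, and they fail for $\alpha=1/2$ in every infinite dimensional separable Banach space. Theorem 9 gives the exact criterion for concave moduli. Two further examples show that completeness cannot be omitted and that the hypothesis cannot be confined to the solution itself.

The main tool is a construction of chains of supporting hyperplanes with a quadratic estimate. It is a quantitative relative of the connectedness results for support points of De Bernardi and Veselý [3]. It replaces the Lipschitz parametrization of Minty [8], which is available in Hilbert spaces. We know of no earlier result deriving interior points of all these sublevel sets from the Plastria property. Once such points are available, our separation arguments are those of [6].

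## 2 Preliminaries: Plastria functions with a modulus

Unless otherwise stated, $X\neq\{0\}$ is a real Banach space and $B(x,r)$ is an open ball. For $A\subset X$ and any $x\in X$ we set
$$N(A,x):=\{u\in X^*:\ \langle u,y-x\rangle\le0\ \ \forall y\in A\}.$$
Let $f:X\to\mathbb R\cup\{+\infty\}$ be quasiconvex and finite at $x$. Put $S_f(x):=\{f\le f(x)\}$ and $S_f^<(x):=\{f<f(x)\}$. The sets $\partial^\le f(x)$ and $\partial^<f(x)$ consist of the $u\in X^*$ such that $f(y)-f(x)\ge\langle u,y-x\rangle$ for all $y\in S_f(x)$ and for all $y\in S_f^<(x)$, respectively. Following [6], $f$ is a *Plastria function*, respectively a *Gutiérrez function*, at $x$ if
$$N(S_f^<(x),x)=\mathbb R_+\partial^<f(x),\qquad\text{respectively}\qquad N(S_f(x),x)=\mathbb R_+\partial^\le f(x).$$
As in [6], $\mathbb R_+\emptyset=\emptyset$, so each equality requires the subdifferential to be nonempty.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ vanishing exactly at $0$. It satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. We call $f$ an *$\omega$-Plastria function at $x$* if $N(S_f^<(x),x)\ne\{0\}$ and, for each nonzero $u$ in this cone, there is $\lambda>0$ such that
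$$f(x)-f(y)\le\lambda\,\omega(\langle u,x-y\rangle)\qquad\forall y\in S_f^<(x).\tag{1}$$
No uniformity of $\lambda$ in $x$ or $u$ is required. For $\omega(t)=t$ this is exactly the Plastria property. The definition has two immediate consequences.

- **(P1)** For some $\lambda$, one has $f(x)-f(y)\le\lambda\,\omega(\|x-y\|)$ for all $y\in X$. In particular, $f$ is l.s.c. at $x$.
- **(P2)** Every nonzero $u\in N(S_f^<(x),x)$ satisfies $\langle u,y-x\rangle<0$ for all $y\in S_f^<(x)$.

The decisive condition on the modulus is
$$\liminf_{t\to0_+}\ \omega(t)/\sqrt t=0.\tag{2}$$
Taking $n=\lceil\sqrt{c/t}\,\rceil$, we see that (2) implies $\liminf_{n\to\infty}n\,\omega(c/n^2)=0$ for every $c>0$.

We use Ekeland's principle, the sum rule of convex analysis, and the Bishop–Phelps theorem that support points of a closed convex set are dense in its boundary (see [10]). The first two give the Brøndsted–Rockafellar lemma [2] in the following form.

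**(BR)** *Let $\varphi$ be proper, l.s.c. and convex, let $w\in X^*$, and let $p$ maximize $w-\varphi$ up to $\varepsilon\ge0$. For each $r>0$ there are $y\in X$ and $u\in\partial\varphi(y)$ with*
$$\|y-p\|\le r,\qquad\|u-w\|\le\varepsilon/r,\qquad(w-\varphi)(y)\ge(w-\varphi)(p).$$

On open sets, the Gutiérrez property is the stronger of the two notions.

**Lemma 1** *Let $f:X\to\mathbb R$ be quasiconvex and a Gutiérrez function at each point of an open set $V$. Then every local minimizer of $f$ in $V$ is a global one, and $f$ is a Plastria function at each point of $V$. Moreover, $N(S_f^<(x),x)=N(S_f(x),x)$ whenever $x\in V$ is not a minimizer.*

**Proof.** Suppose $x\in V$ is a local minimizer and $f(z)<f(x)$. For small $t>0$, the point $y:=x+t(z-x)$ lies in $V$ and $f(y)=f(x)$. Any $u\in\partial^\le f(y)$ satisfies $\langle u,z-y\rangle<0$ and $\langle u,x-y\rangle\le0$. This is impossible, since $x-y$ is a negative multiple of $z-y$.

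Hence, if $x\in V$ is not a minimizer, $S_f(x)\cap V\subset\operatorname{cl}S_f^<(x)$. As $S_f(x)$ is convex, the two normal cones coincide. The Plastria property follows from $\partial^\le f(x)\subset\partial^<f(x)\subset N(S_f^<(x),x)$. At a minimizer it is trivial. □

## 3 Interior points of sublevel sets

Let $K$ be closed and convex. A *support pair* of $K$ is a pair $(a,u)$ with $a\in K$ and $u\in N(K,a)$. The *gap* between two support pairs $(a,u)$ and $(b,v)$ is
$$\langle v-u,b-a\rangle=\langle u,a-b\rangle+\langle v,b-a\rangle,$$
a sum of two nonnegative terms. If the gap is at most $\gamma$, then
$$\langle w,y-p\rangle\le\gamma\qquad\forall w\in[u,v],\ p\in[a,b],\ y\in K,\tag{3}$$
as one checks at the endpoints of the two segments.

**Lemma 2** *Let $\rho,\gamma>0$, and let $(a,u)$, $(b,v)$ be support pairs of $K$ with $\|b-a\|\le\rho$ and gap at most $\gamma$. For every integer $n\ge12$ there are support pairs $(x_j,x_j^*)$, $0\le j\le18n$, starting with $(a,u)$ and ending with $(b,v)$, such that*
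$$\|x_{j+1}-x_j\|\le\rho/2,\qquad\|x_j-a\|\le3\rho,\qquad\operatorname{dist}(x_j^*,[u,v])\le3\gamma/\rho,$$
*and the gaps between consecutive pairs have sum at most $216\gamma/n$.*

**Proof.** We first subdivide $[u,v]$. Let $d:=\operatorname{dist}(\cdot,[a,b])$ and $\varphi:=\iota_K+(\gamma/\rho)d$, where $\iota_K$ is the indicator function of $K$. Put $w_i:=u+(i/n)(v-u)$ and $\zeta:=\gamma/(6n^2\rho)$. By (3),
$$(w_i-\varphi)(y)\le(w_i-\varphi)(a)+\gamma-(\gamma/\rho)d(y)\qquad\forall y\in X.$$
For $0<i<n$, apply (BR) with $r=1$ at a $\zeta$-maximizer of $w_i-\varphi$ whose value is at least the value at $a$. We get $y_i\in K$ and $w_i'\in\partial\varphi(y_i)$ with $\|w_i'-w_i\|\le\zeta$ and, by the displayed inequality, $d(y_i)\le\rho$. Set $(y_0,w_0'):=(a,u)$ and $(y_n,w_n'):=(b,v)$. Then $\|y_i-a\|\le2\rho$ and $\|y_{i+1}-y_i\|\le3\rho$.

By the sum rule, $w_i'=y_i^*+e_i$ with $y_i^*\in N(K,y_i)$ and $e_i\in(\gamma/\rho)\partial d(y_i)$. We take $e_0=e_n=0$. Note that $\|y_i^*-w_i\|\le2\gamma/\rho$. Since $\partial d$ is monotone, the gap $g_i$ between $(y_i,y_i^*)$ and $(y_{i+1},y_{i+1}^*)$ satisfies
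$$g_i\le\langle w_{i+1}'-w_i',y_{i+1}-y_i\rangle\le\tfrac1n\langle v-u,y_{i+1}-y_i\rangle+6\zeta\rho.$$
Summing, we obtain $\sum_ig_i\le2\gamma/n$.

Next we subdivide each segment $[y_i,y_{i+1}]$. Fix $i$, and put
$$m:=\tfrac12(y_i^*+y_{i+1}^*),\qquad p_l:=y_i+\tfrac l{18}(y_{i+1}-y_i).$$
By (3), $p_l$ maximizes $m$ on $K$ up to $g_i$. For $1\le l\le17$, (BR) gives a support pair $(z_l,m_l)$ with
$$\|z_l-p_l\|\le\rho/6,\qquad\|m_l-m\|\le6g_i/\rho,\qquad\langle m,z_l\rangle\ge\langle m,p_l\rangle.$$
Insert these pairs between $(y_i,y_i^*)$ and $(y_{i+1},y_{i+1}^*)$. The three distance estimates of the statement hold, because $\|p_{l+1}-p_l\|\le\rho/6$ and $6g_i\le12\gamma/n\le\gamma$.

The gap between consecutive inserted pairs is at most $(12g_i/\rho)(\rho/2)=6g_i$. Since $m-y_i^*=y_{i+1}^*-m$, the first gap equals
$$\langle m_1-m,z_1-y_i\rangle+\langle y_{i+1}^*,z_1-y_i\rangle+\langle m,y_i-z_1\rangle.$$
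By (3), this is at most $2g_i+g_i+\langle m,y_i-p_1\rangle\le4g_i$. The last gap is estimated symmetrically. The sum of all gaps is therefore at most $108\sum_ig_i\le216\gamma/n$. □

Thus the average gap is of order $n^{-2}$, while the number of links is of order $n$. This is where the square root enters.

**Proposition 3** *Let $\omega$ satisfy (2). Let $K$ be closed and convex with empty interior, let $W$ be open and convex, and let $f:K\cap W\to\mathbb R$ be continuous. Suppose that for each $x\in K\cap W$ and each nonzero $u\in N(K,x)$ there is $\lambda>0$ with*
$$f(x)-f(y)\le\lambda\,\omega(\langle u,x-y\rangle)\qquad\forall y\in K\cap W.\tag{4}$$
*Then $f$ is constant.*

**Proof.** Otherwise, since $K\cap W$ is connected, $f$ is not locally constant at some $c\in K\cap W$. Choose $\rho_0>0$ with $B(c,7\rho_0)\subset W$, and $p,q\in K\cap B(c,\rho_0/3)$ with $f(p)<f(q)$.

Given $\varepsilon>0$, take a point outside $K$ within $\varepsilon^2/2$ of $(p+q)/2$ and separate it from $K$. We obtain a unit functional $w$ which both $p$ and $q$ maximize on $K$ up to $\varepsilon^2$. By (BR), there are support pairs $(a_0,u_0)$ and $(b_0,v_0)$ within $\varepsilon$ of $(p,w)$ and $(q,w)$ in each coordinate. For small $\varepsilon$ we have
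$$a_0,b_0\in B(c,\rho_0/2),\qquad f(a_0)<f(b_0),\qquad\operatorname{dist}(0,[u_0,v_0])\ge1/2,$$
and the gap is at most $\gamma_0:=\rho_0/24$. Put $I_0:=[f(a_0),f(b_0)]$ and $\rho_k:=2^{-k}\rho_0$.

We construct support pairs $(a_k,u_k)$, $(b_k,v_k)$, numbers $\gamma_k>0$ and nondegenerate compact intervals $I_k\subset[f(a_k),f(b_k)]$ with the following properties:

- (a) $\|b_k-a_k\|\le\rho_k$, and the gap between the two pairs is at most $\gamma_k$;
- (b) $\|a_{k+1}-a_k\|\le3\rho_k$, and $u_{k+1},v_{k+1}$ lie within $3\gamma_k/\rho_k$ of $[u_k,v_k]$;
- (c) $\gamma_{k+1}\le\gamma_k/4$;
- (d) $I_{k+1}$ lies in the upper half $J_k$ of $I_k$, and its length satisfies $|I_{k+1}|\ge(k+1)\omega(\gamma_{k+1})$.

Given the data at step $k$, use (2) to choose $n\ge936$ with
$$18n(k+1)\,\omega(13\gamma_k/n^2)\le|J_k|,$$
and apply Lemma 2. The points $x_j$ lie within $6\rho_0$ of $a_0$, hence in $W$. Let $\delta_j$ be the $j$th gap plus $\gamma_k/n^2$. Then $\sum_j\delta_j\le234\gamma_k/n\le\gamma_k/4$, and concavity gives $(k+1)\sum_j\omega(\delta_j)\le|J_k|$.

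The intervals $[f(x_j),f(x_{j+1})]$, taken to be empty when $f(x_j)>f(x_{j+1})$, cover $J_k$. So for some $j$, the interval
$$I_{k+1}:=J_k\cap[f(x_j),f(x_{j+1})]$$
has length at least $(k+1)\omega(\delta_j)>0$. The pairs with indices $j$ and $j+1$, together with $\gamma_{k+1}:=\delta_j$, complete the step.

The sequences $(a_k)$ and $(b_k)$ converge to a point $x\in K\cap W$, with $\|x-a_k\|\le6\rho_k$. By (b) and (c),
$$\operatorname{dist}(u_l,[u_k,v_k])\le6\gamma_k/\rho_k\qquad(l\ge k).$$
The right side tends to $0$ and segments are compact, so $(u_l)$ is totally bounded. Let $u$ be a norm cluster point. Then $u\in N(K,x)$, and $u$ satisfies the same distance bounds. The case $k=0$ gives $\|u\|\ge1/4$. By (3),
$$\langle u,x-a_k\rangle\le\gamma_k+(6\gamma_k/\rho_k)(6\rho_k)=37\gamma_k.$$

Any point of $\bigcap_kI_k$ lies between $f(a_k)$ and $f(b_k)$ for all $k$, so it equals $f(x)$ by continuity. Thus $f(x)\in J_k$ for all $k$. By (d) and (4),
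$$\tfrac k2\,\omega(\gamma_k)\le\tfrac12|I_k|\le f(x)-f(a_k)\le37\lambda\,\omega(\gamma_k),$$
which is impossible for large $k$. □

Plastria functions may have jumps and flat pieces, as the ceiling function on $\mathbb R$ shows. The next lemma deals with them. In it and in Theorem 5 we make the following assumption.

**(H)** *The function $f:X\to\mathbb R\cup\{+\infty\}$ is quasiconvex, l.s.c. at each point of an open convex set $V$, and an $\omega$-Plastria function at each point of $V\cap\operatorname{dom}f$.*

By (P1), lower semicontinuity is automatic when $f$ is finite on $V$.

**Lemma 4** *Assume (H). Let $r\in\mathbb R$ be such that $K:=\operatorname{cl}\{f\le r\}$ has empty interior, and let $A:=\operatorname{cl}\{f<r\}$. Then every $p\in V\cap A\cap\operatorname{cl}\{f=r\}$ belongs to the closure of $A\cap\{f=r\}$.*

**Proof.** Suppose that some ball $B(p,3\delta)\subset V$ misses $A\cap\{f=r\}$. By lower semicontinuity, $f\le r$ on $K\cap V$. Hence, within this ball, $f<r$ on $A$ and $f=r$ on $K\setminus A$.

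Pick $y\in B(p,\delta)$ with $f(y)=r$, so that $y\notin A$. Ekeland's principle gives $z\in A$ with $\|z-y\|\le\|p-y\|$ which minimizes $\|\cdot-y\|+\frac12\|\cdot-z\|$ on $A$. By the sum rule, there is $u\in N(A,z)$ with
$$\langle u,y-z\rangle\ge\tfrac12\|y-z\|>0.$$

Let $H:=z+\ker u$. The set $K\cap H$ has empty interior in $H$, for otherwise its convex hull with $y$ would have interior points in $X$. The Bishop–Phelps theorem in $H$ yields $q\in K\cap H$ with $\|q-z\|<\delta$ and a functional $w\in N(K\cap H,q)$ which is not constant on $H$. Adding a multiple of $u$ to $w$, we may assume $\langle w,y-q\rangle=0$.

For each $a\in A$, the segment $[a,y]$ meets $K\cap H$ at a point $y+t(a-y)$ with $t>0$. Hence $\langle w,a-y\rangle\le0$, and $w$ is a nonzero element of $N(S_f^<(y),y)$.

Both $z$ and $q$ lie in $B(p,3\delta)$. If $q\in A$, then $f(q)<f(y)$ and $\langle w,q-y\rangle=0$, contradicting (P2) at $y$. If $q\notin A$, then $f(z)<r=f(q)$, $u\in N(S_f^<(q),q)$ and $\langle u,z-q\rangle=0$, contradicting (P2) at $q$. □

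**Theorem 5** *Assume (H), with $\omega$ satisfying (2). If $z,\bar x\in V$ and $f(z)<f(\bar x)<+\infty$, then $S_f(\bar x)$ has nonempty interior.*

**Proof.** Let $K:=\operatorname{cl}S_f(\bar x)$, so that $K\cap V=S_f(\bar x)\cap V$. If $K$ has interior points, they are dense in $K$, so some lie in $V$ and we are done. Suppose it has none, and put
$$M:=\{x\in K\cap V:\ x\in\operatorname{cl}S_f^<(x)\}.$$

Let $x,y\in K\cap V$ with $f(y)<f(x)=:r$. Since $[x,y]$ is connected and $f\le r$ on it, some $p\in[x,y]$ lies in the closures of both $\{f<r\}$ and $\{f=r\}$. Lemma 4 then gives a sequence $(p_n)$ with
$$p_n\in M,\qquad f(p_n)=f(x),\qquad p_n\to p\in[x,y].\tag{5}$$
Taking $(x,y)=(\bar x,z)$ shows that $M\ne\emptyset$.

The set $F:=V\cap\operatorname{cl}M$ is a Baire space. By (P1), it is the union of the sets
$$F_m:=\{x\in F:\ f(x)\le f(y)+m\,\omega(\|x-y\|)\ \ \forall y\in X\},\qquad m\in\mathbb N,$$
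which are closed in $F$ by lower semicontinuity. So there are $m$ and an open ball $W\subset V$ meeting $M$ such that $F\cap W\subset F_m$. For $x,y\in K\cap W$ with $f(y)<f(x)$, relation (5) gives
$$f(x)-f(y)\le m\lim_n\omega(\|p_n-y\|)\le m\,\omega(\|x-y\|).$$
Thus the restriction of $f$ to $K\cap W$ is continuous.

For $x\in K\cap W$ we have $N(K,x)\subset N(S_f^<(x),x)$. Hence (4) follows from (1), being trivial when $f(y)\ge f(x)$. By Proposition 3, $f$ is constant on $K\cap W$. This is impossible, since $W$ meets $M$. □

The hypotheses do not force upper semicontinuity. The function equal to $t$ for $t\le0$ and to $t+1$ for $t>0$ is a Plastria function and a Gutiérrez function at every point of $\mathbb R$.

## 4 Optimality conditions under a set constraint

Given a quasiconvex function $f:X\to\mathbb R$ and a convex set $C\subset X$, consider the problem
$$(\mathcal C)\qquad\text{minimize }f(x)\text{ over }x\in C.$$
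We say that a property holds *near* $\bar x$ if it holds at every point of some neighborhood of $\bar x$.

**Proposition 6** *Let $\omega$ satisfy (2), and let $f$ be an $\omega$-Plastria function near a point $\bar x\in C$ which is not a local minimizer of $f$ on $X$. Then $\bar x$ solves $(\mathcal C)$ if and only if*
$$N(S_f^<(\bar x),\bar x)\cap(-N(C,\bar x))\ne\{0\}.\tag{6}$$
*When $f$ is a Plastria function at $\bar x$, this relation is equivalent to $0\in\partial^<f(\bar x)+N(C,\bar x)$.*

**Proof.** Sufficiency follows from (P2). For necessity, take $x_n\to\bar x$ with $f(x_n)<f(\bar x)$. By (P1), $f(x_n)\to f(\bar x)$. So there are points $z,x$ arbitrarily close to $\bar x$ with $f(z)<f(x)<f(\bar x)$. By Theorem 5, $S_f(x)$ has interior points, and hence so does $S_f^<(\bar x)$.

This convex set is disjoint from $C$, so some $u\ne0$ satisfies $\sup u(S_f^<(\bar x))\le\inf u(C)$. Both sides equal $\langle u,\bar x\rangle$, since $\bar x$ lies in the closure of each set. This proves (6). The last assertion follows from the definition, as $0\notin\partial^<f(\bar x)$. □

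For Gutiérrez functions we obtain the necessary condition of [6, Prop. 6] without its assumptions that $X$ is finite dimensional, that the solution is strict, and that it is an extreme point of $C$.

**Corollary 7** *If $f$ is a Gutiérrez function near $\bar x\in C$, then $\bar x$ solves $(\mathcal C)$ if and only if $0\in\partial^\le f(\bar x)+N(C,\bar x)$.*

**Proof.** If $\bar x$ minimizes $f$ on $X$, then $0\in\partial^\le f(\bar x)$ and both assertions hold. Otherwise, combine Lemma 1 and Proposition 6. □

We now show that these results break down at the square root.

**Proposition 8** *Let $X$ be separable and infinite dimensional. There are a quasiconvex function $f:X\to[-1,+\infty)$ and a segment $C$ with endpoint $0$ such that:*

- *(a) $f$ is an $\omega$-Plastria function at every point, for every modulus $\omega$ violating (2);*
- *(b) $\partial^<f(x)\ne\emptyset$ for all $x$, and $f$ is a Plastria function at $0$ and at every point outside a compact set;*
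- *(c) $S_f(0)$ is compact, and $0$ is not a local minimizer of $f$;*
- *(d) $0$ is the unique solution of $(\mathcal C)$, but (6) fails at $0$.*

**Proof.** There are a Hilbert space $H$ and a compact injective operator $T:H\to X$ with dense range. For instance, take $(x_n)$ dense in the unit ball of $X$ and restrict the operator $\xi\mapsto\sum2^{-n}\xi_nx_n$ on $\ell_2$ to the orthogonal complement of its kernel. The image $E:=T(B_H)$ of the closed unit ball is compact. Choose $v\in X^*$ such that $h:=T^*v$ has norm $1$, and set
$$f(x):=\begin{cases}\langle v,x\rangle,&x\in E,\\1+\operatorname{dist}(x,E),&x\notin E.\end{cases}$$
The sublevel sets of $f$ are closed and convex, and (c) is clear.

Let $x\notin E$ and $\delta:=\operatorname{dist}(x,E)$. The set $S_f^<(x)=E+B(0,\delta)$ is open, so it has nonzero normals at $x$. Each unit normal $u$ satisfies $\langle u,x\rangle\ge\sup u(E)+\delta$, whence $\langle u,x-y\rangle\ge\delta-\operatorname{dist}(y,E)$. It follows that $(1+2/\delta)u\in\partial^<f(x)$. Thus $f$ is a Plastria function at $x$.

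Now let $x=T\xi\in E$. Clearly $v\in\partial^<f(x)$. We may assume that $x$ is not the minimizer, so that $t:=\langle h,\xi\rangle>-1$. Let $u$ be a nonzero element of $N(S_f^<(x),x)$. Then $T^*u$ is nonzero and normal to $B_H\cap\{h\le t\}$ at $\xi$. The sum rule gives
$$T^*u=\alpha\xi+\beta h,\qquad\alpha,\beta\ge0,\quad\alpha+\beta>0,$$
with $\alpha=0$ unless $\|\xi\|=1$. For $y=T\eta\in S_f^<(x)$, the number $D:=f(x)-f(y)$ satisfies $0<D\le\|\xi-\eta\|\le2$. Therefore
$$\langle u,x-y\rangle\ge\tfrac\alpha2\|\xi-\eta\|^2+\beta D\ge\tfrac{\alpha+\beta}2D^2.$$
So at every point of $X$, (1) holds with the modulus $\sqrt s$ or the modulus $s$. A modulus violating (2) dominates a positive multiple of $\min(\sqrt s,1)$. Since $f$ is bounded below, (a) follows.

For $\xi=0$, injectivity of $T^*$ gives $N(S_f^<(0),0)=\mathbb R_+v$, which completes (b). Finally, $T(H)$ is a proper subspace of $X$, so there is $d\notin T(H)$ with $\langle v,d\rangle<0$. For $C:=[0,d]$ we have $f>1$ on $C\setminus\{0\}$ and $-v\notin N(C,0)$. This proves (d). □

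**Theorem 9** *Let $X$ be an infinite dimensional separable Banach space and let $\omega$ be a modulus. Let $\mathcal P_\omega$ be the class of quasiconvex functions $X\to\mathbb R$ which are $\omega$-Plastria functions at every point. The following assertions are equivalent:*

- *(a) $\liminf_{t\to0_+}\omega(t)/\sqrt t=0$;*
- *(b) $S_f(x)$ has nonempty interior whenever $f\in\mathcal P_\omega$ and $f(x)>\inf f$;*
- *(c) for all $f\in\mathcal P_\omega$ and all convex $C$, relation (6) holds at every solution of $(\mathcal C)$ which is not a local minimizer of $f$ on $X$.*

*Assertion (a) implies (b) and (c) in every Banach space.*

**Proof.** If (a) holds, apply Theorem 5 with $V=X$, and Proposition 6. If it fails, Proposition 8 contradicts both (b) and (c). □

Completeness is needed even for convex functions. Other failures of convex calculus in incomplete spaces are given in [14].

**Example.** Let $X$ be the space of pairs $(s,t)$ of finitely supported sequences, with the Euclidean norm, and let $(e_n)$ be the unit sequences. Put
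$$f(s,t):=\sum_{n\ge1}(2^{-n}|s_n|+|t_n|),\qquad C:=\{(s,t):\ s_1=1,\ t_n=s_n-s_{n+1}\ \ \forall n\}.$$
The function $f$ is a norm with a finitely supported subgradient at each point. For $x\ne0$ the set $S_f^<(x)$ is absorbing, so each nonzero $u\in N(S_f^<(x),x)$ can be scaled to satisfy $\langle u,x\rangle=f(x)$ and $u\le f$. Hence $f$ is a Plastria function and a Gutiérrez function everywhere.

On the closed affine set $C$ one has $\sum t_n=1$, so $\bar x:=(e_1,e_1)$ solves $(\mathcal C)$. Suppose (6) holds with $u=(\sigma,\tau)\in\ell_2\times\ell_2$, scaled as above. Then $\tau_1=1$ and $|\sigma_n|\le2^{-n}$. Since $u$ vanishes on the directions $(e_n,e_n-e_{n-1})$ of $C$, we get $\tau_n=\tau_{n-1}-\sigma_n$ for $n\ge2$. Thus $\tau_n\ge1/2$ for all $n$, a contradiction.

## 5 Multipliers for the mathematical programming problem

We return to a Banach space $X$ and consider, for quasiconvex $f,g_1,\dots,g_n:X\to\mathbb R$, the problem
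$$(\mathcal M)\qquad\text{minimize }f(x)\text{ over }C:=\{x:\ g_i(x)\le0,\ i=1,\dots,n\}.$$
For $\bar x\in C$, let $I:=\{i:g_i(\bar x)=0\}$. We use the Slater condition of [6, Lemma 9].

**Proposition 10** *Let $\bar x\in C$ not be a local minimizer of $f$ on $X$. Suppose that $f$ is a Plastria function near $\bar x$, that $g_i$ is a Gutiérrez function near $\bar x$ for $i\in I$, and that $g_i$ is u.s.c. at $\bar x$ for $i\notin I$. Suppose also that there are $k\in I$ and $z\in X$ with $g_k(z)\le0$ and $g_i(z)<0$ for $i\in I\setminus\{k\}$. Then $\bar x$ solves $(\mathcal M)$ if and only if there are $y_i\ge0$ with*
$$0\in\partial^<f(\bar x)+\sum_{i\in I}y_i\,\partial^\le g_i(\bar x).\tag{7}$$

**Proof.** Put $C_i:=\{g_i\le0\}$ and let $i\in I\setminus\{k\}$. By Lemma 1, $\bar x$ is not a local minimizer of $g_i$, and $g_i$ is a Plastria function near $\bar x$. By Theorem 5, $C_i$ has interior points.

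The midpoint of $[\bar x,z]$ is one of them. Otherwise a nonzero functional $u$ would support $C_i$ at this midpoint. Then $u\in N(C_i,\bar x)$ and $\langle u,z-\bar x\rangle=0$, contrary to (P2).

The midpoint also lies in $C_k$, and $\bar x\in\operatorname{int}C_i$ for $i\notin I$. The sum rule gives
$$N(C,\bar x)=\sum_{i\in I}N(C_i,\bar x)=\sum_{i\in I}\mathbb R_+\partial^\le g_i(\bar x),$$
and Proposition 6 applies. □

It is not enough that the active constraints be continuous at $\bar x$ and Gutiérrez functions at that point. The following example is built on the classical fact that the positive cone of $\ell_2$ has quasi-interior points but no interior points (see [1]).

**Example.** In $X=\ell_2$, let $P$ be the positive cone, $e:=(2^{-n})_{n\ge1}$, $d:=((-1)^n/n)_{n\ge1}$ and $L:=\operatorname{span}\{e,d\}$. Then $P\cap L=\mathbb R_+e$. Put $g_2:=\operatorname{dist}(\cdot,L)$ and
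$$g_1(x):=\begin{cases}-\inf_n2^nx_n,&x\in P,\\\operatorname{dist}(x,P),&x\notin P.\end{cases}$$
For $t\ge0$ one has $\{g_1\le-t\}=te+P$ and $\{g_1\le t\}=\{\operatorname{dist}(\cdot,P)\le t\}$. So $g_1$ is quasiconvex and l.s.c., and it is continuous at $0$ since $|g_1(x)|\le2\|x\|$. Moreover,
$$\partial^\le g_1(0)=\{-p:\ p\in P,\ \langle p,e\rangle\ge1\},\qquad\partial^\le g_2(0)=L^\perp.$$
Both constraints are therefore Gutiérrez functions at $0$. The Slater condition holds with $k=2$ and $z=e$.

Let $f$ be a continuous linear functional with $f(e)=0$ and $f(d)=1$. Then $0$ solves $(\mathcal M)$, and $\partial^<f(0)=[1,+\infty)f$. Evaluating (7) at $e$ forces $y_1=0$, and evaluating it at $d$ then gives a contradiction.

This example also shows that, in infinite dimensions, upper semicontinuity of the constraints at $\bar x$ alone does not suffice in [6, Prop. 10]. The proof given there uses it at the Slater point. Proposition 10 needs it at neither point for the active constraints.

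## References

[1] J. M. Borwein and A. S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Program.* 57 (1992), 15–48.

[2] A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16 (1965), 605–611.

[3] C. A. De Bernardi and L. Veselý, On support points and support functionals of convex sets, *Israel J. Math.* 171 (2009), 15–27.

[4] J. M. Gutiérrez, Infragradientes y direcciones de decrecimiento, *Rev. Real Acad. Cienc. Exact. Fís. Natur. Madrid* 78 (1984), 523–532.

[5] F. Lara and A. Ramos, On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166 (2026).

[6] N. T. H. Linh and J.-P. Penot, Optimality conditions for quasiconvex programs, *SIAM J. Optim.* 17 (2006), 500–510. Statements and numbering are cited from the preprint version.

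[7] J.-E. Martínez-Legaz and S. Romano-Rodríguez, α-lower subdifferentiable functions, *SIAM J. Optim.* 3 (1993), 800–825.

[8] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[9] J.-P. Penot, Characterization of solution sets of quasiconvex programs, *J. Optim. Theory Appl.* 117 (2003), 627–636.

[10] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[11] F. Plastria, Lower subdifferentiable functions and their minimization by cutting planes, *J. Optim. Theory Appl.* 46 (1985), 37–53.

[12] P. J. Rabier, Differentiability of quasiconvex functions on separable Banach spaces, arXiv:1301.2852 (2013).

[13] S. Suzuki, Optimality conditions and constraint qualifications for quasiconvex programming, *J. Optim. Theory Appl.* 183 (2019), 963–976.

[14] G. Wachsmuth, A convex, finite and lower semicontinuous function with empty subdifferential, arXiv:2409.18650 (2024).
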